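# Sobolev Training of Neural Operators: Minimax Rates Beyond the $L^2$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the norm in the training loss affects the number of examples that a shallow neural operator needs. Existing guarantees in the neural tangent kernel regime reproduce the rates of scalar kernel regression. We show that, when the output functions have $t\ge1$ derivatives, the $H^t$ loss gives polynomially faster rates. No additional data are used, and the error is still measured in $L^2$. For a broad class of input laws, the squared error is of parametric order $1/n$ once $t$ is large enough; for Gaussian random fields this holds up to logarithms. For regular features on a $D$-dimensional sphere, $d$ space dimensions and targets of smoothness $s\ge t$, we prove that the minimax rate is $n^{-2s/(2s+(D-d-2t)_+)}$. Stochastic gradient descent with the $H^t$ loss attains it for all well-specified targets, also at finite width. With the $L^2$ loss, ridge regression, gradient descent and one-pass stochastic gradient descent cannot improve on $n^{-2s/(2s+D-d)}$, even if the noise is constant in space.

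## 1 Introduction

Neural operators (NOs) are networks that map functions to functions. They serve as fast surrogates for solution operators of partial differential equations (PDEs), see Kovachki et al. (2023). Every label is a whole function, so one must choose the norm in which predictions are compared with labels. The $L^2$ norm is the default, but Sobolev norms are also used and are reported to improve accuracy (Li et al., 2022; Cho et al., 2024).

Statistical guarantees for trained NOs are recent. Nguyen and Mücke (2024, 2026) treat a shallow NO in the neural tangent kernel (NTK) regime as a random feature approximation of an operator-valued kernel. With $n$ examples, source exponent $r$ and capacity exponent $b$, they obtain the squared error $n^{-2r/(2r+b)}$. Their analysis extends Rudi and Rosasco (2017) and Lanthaler and Nelsen (2023). Wang (2026) gives later results on random features, and Shi et al. (2026) treat encoder–decoder architectures.

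This exponent is that of scalar kernel regression. It is minimax optimal when the worst case is taken over kernels, input laws and noise (Caponnetto and De Vito, 2007). That leaves two questions open. What is the best rate for an NO whose outputs are regular functions, as PDE solutions typically are? And does the $L^2$ loss attain it?

Three lines of work bear on these questions. Theory for Sobolev training (Czarnecki et al., 2017) has largely concerned the speed of optimization (Lu et al., 2022; Cho et al., 2024). Separately, observing derivatives with respect to the *inputs* can reduce the effective dimension of a regression problem and even give parametric rates (Hall and Yatchew, 2007). In operator learning such derivatives require extra solver calls (O'Leary-Roseberry et al., 2024). Finally, in regression with clustered data, using the noise correlation improves constants when clusters are bounded (Wang, 2003); see Shimizu (2024) for growing clusters and Comte and Neubert (2026) for shared noise.

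**Contribution.** A shallow NO applies the same function at every point of space. Derivatives of an output with respect to *space*, which are contained in the label, therefore carry information about derivatives of that function with respect to its *features*. We show that this changes the exponent of the learning rate.

- For general input laws and smooth activations, the $H^t$ loss replaces any capacity exponent $b<1$ by a smaller one, which is zero for large $t$ (Theorem 3.4). The main condition is that features at nearby points do not determine each other too precisely. The result covers Gaussian inputs and outputs observed on a grid.
- For regular features on a sphere, we determine the minimax rate without logarithmic factors. Each derivative of the outputs removes two dimensions from the exponent (Theorem 3.8).
- The $L^2$ loss misses this rate polynomially (Theorem 3.9), whereas a finite-width NO trained with the $H^t$ loss attains it (Corollary 3.10).

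To our knowledge, this is the first proof that the output norm in the loss changes the sample complexity exponent of an NO.

*Table 1: Squared $L^2$ error for shallow NOs. Under Assumption 3.7, the rate in the first row is $n^{-2s/(2s+D)}$.*

| Result | Loss | Inputs | Rate |
|---|---|---|---|
| Nguyen and Mücke (2026) | $L^2$ | general | $\lesssim n^{-2r/(2r+b)}$ |
| Theorem 3.4, $r=1/2$ | $H^t$ | Assumption 3.3 | $\lesssim n^{-1/(1+b_t)}$, with $b_t=0$ if $2t>\alpha$ |
| Theorem 3.8 | $H^t$ | Assumption 3.7 | $\asymp n^{-2s/(2s+(D-d-2t)_+)}$, minimax |
| Theorem 3.9 | $L^2$ | Assumption 3.7 | $\gtrsim n^{-2s/(2s+D-d)}$ |

Section 2 describes the model and the algorithm. Section 3 states and discusses the results, and Section 4 concludes. Appendix A treats examples and finite-width networks. Appendix B contains the remaining proofs.

**Notation.** We write $x_+=\max(x,0)$ and $f\otimes f=\langle\cdot,f\rangle f$. The symbol $\preceq$ denotes the order of self-adjoint operators. Positive constants $c,C$ may change from line to line. They depend on the architecture, the input law and the constants in the assumptions, but not on the sample size, width, step size or grid.

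## 2 Mathematical Framework

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. For an integer $t\ge0$, let $\mathcal V_t=H^t(\mathcal X)$ with norm
$$\|v\|_t^2=\sum_{j=0}^t\binom tj\|\nabla^jv\|_{L^2}^2=\sum_{\xi\in\mathbb Z^d}(1+4\pi^2|\xi|^2)^t|\hat v(\xi)|^2.\tag{2.1}$$
We observe independent pairs $(u_j,v_j)_{j=1}^n$ with law $\rho$. For convenience $n$ is even. The regression operator is $G_\rho(u)=\mathbb E[v\mid u]$. Whatever the training loss, an operator $G$ is judged by
$$\mathcal R(G)=\mathbb E_u\|G(u)-G_\rho(u)\|_0^2.$$

### 2.1 Motivation: Sobolev Losses for Neural Operators

**Shallow NOs.** Each input $u$ determines a *feature field* $Z_u:\mathcal X\to\Omega$, where $\Omega$ is a subset of a Euclidean space. In Nguyen and Mücke (2026), $Z_u=(A(u),u,c)$ with a fixed operator $A$ and a bias function $c$. We also allow this vector to be normalized. With $\tilde z=(z,1)$, the network is
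$$G_\theta(u)=N_\theta\circ Z_u,\qquad N_\theta(z)=\frac1{\sqrt{2M}}\sum_{i=1}^{2M}a_i\,\sigma(\langle w_i,\tilde z\rangle).\tag{2.2}$$
It is initialized symmetrically: $a_i=1=-a_{i+M}$ and $w_i=w_{i+M}=\omega_i$ for $i\le M$, with independent $\omega_i\sim\pi$.

**The two norms.** For $f:\Omega\to\mathbb R$ put
$$S_uf=f\circ Z_u,\qquad \mathcal E_t(f)=\mathbb E_u\|S_uf\|_t^2,$$
and let $\mathcal E_t(\cdot,\cdot)$ be the associated bilinear form. Let $X$ be uniform on $\mathcal X$ and independent of $u$, and let $\nu$ be the law of $Z_u(X)$. Then $\mathcal E_0(f)=\|f\|_\nu^2$, the squared norm in $L^2(\nu)$.

Informally, an oscillation of $f$ with wavelength $h$ becomes a spatial oscillation of $S_uf$ with comparable wavelength. Noise that is bounded in $\mathcal V_t$ has amplitude $O(h^t)$ at that wavelength. Fine details of $f$ are therefore observed almost without noise, provided the loss separates spatial frequencies.

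### 2.2 Random Features and Stochastic Gradient Descent: General Setup

**Random features.** Linearizing (2.2) at initialization gives the feature vector
$$\varphi(z,\omega)=\big(\sigma(\langle\omega,\tilde z\rangle),\ \sigma'(\langle\omega,\tilde z\rangle)\tilde z\big)\in\mathbb R^p.$$
Let $\pi_M$ be the empirical measure of $\omega_1,\dots,\omega_M$, and let $\pi_\infty=\pi$. The kernel $K_M(z,z')=\int\langle\varphi(z,\omega),\varphi(z',\omega)\rangle\,d\pi_M$ has the reproducing kernel Hilbert space
$$\mathcal H_M=\Big\{\int\langle\mathsf a(\omega),\varphi(\cdot,\omega)\rangle\,d\pi_M:\ \mathsf a\in L^2(\pi_M;\mathbb R^p)\Big\}.$$
The norm of a function is the smallest norm of a coefficient $\mathsf a$ representing it. We write $K=K_\infty$ and $\mathcal H=\mathcal H_\infty$.

**Assumption 2.1 (Kernel).** There is $\kappa(u)$ with $\mathbb E\kappa(u)^2<\infty$ such that $\sum_{i=1}^p\|\varphi_i(Z_u,\omega)\|_t^2\le\kappa(u)^2$ for all $\omega$ in the support of $\pi$.

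Then $S_u:\mathcal H_M\to\mathcal V_t$ has Hilbert–Schmidt norm at most $\kappa(u)$. Its adjoint is
$$S_u^*y=\sum_{i=1}^p\int\langle y,\varphi_i(Z_u,\omega)\rangle_t\,\varphi_i(\cdot,\omega)\,d\pi_M(\omega).\tag{2.3}$$
The coefficient in (2.3) is orthogonal to all coefficients that represent zero, so it has minimal norm. For $t=0$, the operator $S_uS_{u'}^*$ is the operator-valued NTK of Nguyen and Mücke.

**Algorithm.** We use one pass of stochastic gradient descent (SGD) on the loss $\frac12\|S_uf-v\|_t^2$, with step size $\eta$ and tail averaging. Starting from $f_0=0$,
$$f_j=f_{j-1}+\eta\,\chi(u_j)\,S_{u_j}^*(v_j-S_{u_j}f_{j-1}),\qquad \bar f=\frac2n\sum_{j=n/2}^{n-1}f_j.\tag{2.4}$$
Here $\chi(u)=\mathbf 1\{\eta\kappa(u)^2\le1\}$ skips exceptionally large inputs. The estimator is $\bar F_M(u)=\bar f\circ Z_u$, and $\lambda=1/(\eta n)$ acts as the regularization parameter.

## 3 Main Results

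### 3.1 Assumptions and Main Results

Fix an integer $t\ge1$.

**Assumption 3.1 (Data Distribution).** We have $G_\rho(u)=g\circ Z_u$ for some function $g$. The noise $\varepsilon=v-G_\rho(u)$ satisfies $\|\varepsilon\|_t\le Q$ almost surely.

The first part follows from any source condition for the NTK. The second holds whenever the outputs lie in a bounded subset of $H^t$. Neither the law of the noise nor its spatial covariance needs to be known.

Let $\mathcal L$ be the integral operator of $K$ on $L^2(\nu)$. The next conditions are those of Nguyen and Mücke (2026) for the $L^2$ loss, with $r=1/2$.

**Assumption 3.2 (Source Condition and Effective Dimension).** We have $\|g\|_{\mathcal H}\le R$. For some $b\in(0,1]$ and all $\lambda>0$, $\operatorname{tr}(\mathcal L(\mathcal L+\lambda)^{-1})\le c_b\lambda^{-b}$.

Some condition on the inputs is needed, because spatially constant fields reduce the problem to scalar regression.

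**Assumption 3.3 (Nondeterminism).** There are $\alpha,C_\alpha,h_0>0$ such that, for every $h\le h_0$, the following holds. For some possibly random shift $Y$ with $|Y|\le h$, independent of $(u,X)$, the pair $(Z_u(X),Z_u(X+Y))$ has a density $p_h$ with respect to $\nu\otimes\nu$, and
$$\int p_h^2\,d(\nu\otimes\nu)\le C_\alpha h^{-\alpha}.$$

This condition involves neither the kernel nor a Lebesgue density of $\nu$. For $2t\ne\alpha$ define
$$b_t=\frac{b(\alpha-2t)}{\alpha-2tb}\quad\text{if }2t<\alpha,\qquad b_t=0\quad\text{if }2t>\alpha.$$
The case $2t=\alpha$ is covered by slightly increasing $\alpha$.

**Theorem 3.4.** *Suppose Assumptions 2.1 and 3.1–3.3 hold, and let $\lambda=1/(\eta n)$ satisfy $\mathbb E[\kappa(u)^2(1-\chi(u))]\le\lambda\le1$. Then, for every $M\le\infty$,*
$$\mathbb E\,\mathcal R(\bar F_M)\le C\Big(\lambda+\frac1M+\frac{\lambda^{-b_t}}n\Big).\tag{3.1}$$
*In particular, let $\kappa(u)\le\kappa$, $\eta=\kappa^{-2}n^{-b_t/(1+b_t)}$ and $M\ge n^{1/(1+b_t)}$. Then the error is $O(n^{-1/(1+b_t)})$, which is $O(1/n)$ when $2t>\alpha$.*

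**Corollary 3.5 (Gaussian inputs).** *Let $Z_u$ be a stationary Gaussian field in $\mathbb R^D$ with $C^t$ paths, such that $(Z_u(0),\partial_1Z_u(0))$ has nonsingular covariance. Let $\pi$ have bounded support, and let $\sigma\in C^{t+1}$ have polynomially growing derivatives. Then Assumptions 2.1 and 3.3 hold with $\alpha=2D$. Under Assumptions 3.1 and 3.2, with $M\ge n$ and a suitable step size, the error is $O(n^{-1/(1+b_t)})$ if $t<D$. It is $O(n^{-1}\log^qn)$ for some $q$ if $t>D$.*

Point values of the outputs are enough. On a regular grid with $n_{\mathcal X}$ points, replace the derivatives in (2.1) by forward difference quotients and the integrals by averages.

**Corollary 3.6 (Grid data).** *Let $Z_u$ be stationary and satisfy Assumption 3.3 with $Y=(h,0,\dots,0)$. Use the discrete norm in (2.4) and in Assumptions 2.1 and 3.1. Then (3.1) holds, for the continuum error $\mathcal R$, with the additional term*
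$$C\,n_{\mathcal X}^{-2t(1-b)/d}\,\frac{\lambda^{-b}}n.$$

We next determine the exact rate in a more structured setting. As is common in NTK theory, the features now lie on a sphere.

**Assumption 3.7 (Regular Inputs).** Let $\Omega=\mathbb S^D$ with $D>d$. Let $\sigma(x)=x_+^k$ for an integer $k\ge t+1$, and let $\pi$ be uniform on $\mathbb S^{D+1}$. Moreover:

1. There are constants $c_0,C_1,C_2,\ldots>0$ such that, almost surely, $\|Z_u\|_{C^j}\le C_j$ for all $j$ and $|\nabla Z_u(x)y|\ge c_0|y|$ for all $x,y$.
2. The law $\nu$ has a smooth positive density. Given $Z_u(X)=z$, the conditional moments of the derivatives of $Z_u$ at $X$, up to order $t$, are smooth in $z$.
3. For every $z$, the matrix $\mathbb E[\nabla Z_u(X)\nabla Z_u(X)^\top\mid Z_u(X)=z]$ is positive definite on the tangent space at $z$.

Each input thus traces a $d$-dimensional surface, and the surfaces through a point together span all directions. Conditions 2 and 3 follow from condition 1 for every rotation-invariant law (Appendix A.1). Put
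$$m=k+\frac{D-1}2,\qquad\gamma=D-d,\qquad\gamma_t=(\gamma-2t)_+.$$
By Lemma B.9, $\mathcal H=H^m(\mathbb S^D)$ and $b=D/(2m)$. The source condition of order $r$ is equivalent to $g\in H^s(\mathbb S^D)$ with $s=2rm$. Let $\mathcal P(s,t)$ be the set of laws with the given input marginal that satisfy Assumption 3.1 and $\|g\|_{H^s}\le R$.

**Theorem 3.8.** *Suppose Assumption 3.7 holds and $s\ge t\ge1$.*

*(a) With the infimum over all estimators, which may use the input law,*
$$\inf_{\hat G}\ \sup_{\rho\in\mathcal P(s,t)}\mathbb E\,\mathcal R(\hat G)\asymp n^{-\frac{2s}{2s+\gamma_t}}.$$

*(b) Suppose also that $2(m-t)\le2s+\gamma_t$. This holds for all $s\ge k+(d-1)/2$, and hence for all $r\ge1/2$. For a sufficiently small constant $\eta_0$, let*
$$\eta=\eta_0\,n^{\frac{2(m-t)}{2s+\gamma_t}-1},\qquad \eta n^2\le M\le\infty.$$
*Then $\bar F_M$ attains the rate in (a), uniformly over $\mathcal P(s,t)$.*

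The next theorem shows that the loss is responsible for the gain.

**Theorem 3.9.** *Suppose Assumption 3.7 holds and $s>0$. Let the noise be the constant function $\pm Q$, with a fair sign independent of $u$. Let $\hat G(u)=\hat f\circ Z_u$ be computed with the $L^2$ loss and $M=\infty$, in one of two ways:*

*(a) $\hat f$ is any deterministic linear combination of the iterates of one-pass SGD started at zero, with any deterministic step sizes.*

*(b) $\hat f=\phi_\lambda(\hat\Sigma)\frac1n\sum_jS_{u_j}^*v_j$, where $\hat\Sigma=\frac1n\sum_jS_{u_j}^*S_{u_j}$, $1/n\le\lambda\le1$, and $c_1\le(\mu+\lambda)\phi_\lambda(\mu)\le c_2$ on $[0,\sup_u\|S_u\|^2]$. This includes ridge regression and gradient descent.*

*Then*
$$\sup_{\|g\|_{H^s}\le R}\mathbb E\,\mathcal R(\hat G)\ge c\,n^{-\frac{2s}{2s+D-d}}.$$

Finally, we train all parameters of the network (2.2) by SGD on $\frac12\|G_\theta(u)-v\|_t^2$. Let $\bar\theta$ be the tail average of the parameters.

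**Corollary 3.10.** *In the setting of Theorem 3.8(b), let $k\ge t+2$, $\delta\in(0,1)$ and $M\ge C\delta^{-4}n^5$. With probability at least $1-\delta$,*
$$\mathcal R(G_{\bar\theta})\le C\delta^{-1}n^{-\frac{2s}{2s+\gamma_t}}.$$

### 3.2 Discussion

**Discussion of the rates.** For the $H^1$ loss, Theorem 3.8 gives the rate $1/n$ whenever $D\le d+2$. As an example, take $d=2$, $D=4$, $k=3$ and $r=1/2$. The bound of Nguyen and Mücke is $n^{-9/13}$. The $L^2$ methods of Theorem 3.9 cannot beat $n^{-9/11}$, and the $H^1$ loss gives $n^{-1}$.

The proof of Theorem 3.8(b) uses only that $\mathbb E\|\varepsilon\|_t^2\le Q^2$ and that $\mathbb E\langle\varepsilon,S_uf\rangle_t=0$ for all smooth $f$. It therefore also applies to noiseless data from an operator outside the model class. In that case $g\circ Z_u$ is the best approximation in the $H^t$ norm, which may differ from the best approximation in $L^2$.

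**Comparison with prior work.** Our rates do not contradict the classical lower bounds, which impose neither spatial regularity on the noise nor any spatial variation on the inputs. The reduction by $2t$ is closest in spirit to Hall and Yatchew (2007). Their derivatives are additional measurements, whereas here only the output functions are observed. The reduction by $d$ has precedents in functional and dyadic data (Cai and Yuan, 2011; Graham et al., 2021). For linear operators, noise regularity is known to enter the minimax exponent (Chen and Sanz-Alonso, 2026).

Assumption 3.3 is related to local nondeterminism (Berman, 1973) and to the two-point density condition of Castellana and Leadbetter (1986). Our SGD analysis uses standard tools (Bach and Moulines, 2013; Jain et al., 2018; Mücke et al., 2019), together with Hilbert scales (Natterer, 1984). The new steps are Lemmas B.8–B.11, which turn the spatial variation of the inputs into variance bounds.

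**Scope.** We do not claim that $b_t$ is sharp when $2t<\alpha$, and we have not optimized the widths. Outside the range of Theorem 3.8(b), the minimax rate is attained by an estimator that uses the input law. Assumption 3.1 excludes white measurement noise. Assumption 3.3 excludes features with a continuously distributed quantity that is conserved in space, such as the amplitude of a single Fourier mode.

## 4 Conclusion

When outputs are regular functions, shallow NOs can learn polynomially faster than the rates of scalar kernel regression suggest. A Sobolev loss realizes this gain from the same data. In the setting of Assumption 3.7 it is minimax optimal, while the standard methods with the $L^2$ loss are not. Natural next questions are the exact exponent for Gaussian inputs at small $t$, a data-driven choice of $t$, and deep architectures.

## References

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.

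Berman, S. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

Cai, T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Castellana, J. and Leadbetter, M. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* 21.

Chen, J. and Sanz-Alonso, D. (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.

Cho, N., Ryu, J. and Hwang, H. J. (2024). Sobolev training for operator learning. arXiv:2402.09084.

Comte, F. and Neubert, B. (2026). Adaptive nonparametric regression from repeated measurements under common noise. arXiv:2606.30000.

Czarnecki, W. et al. (2017). Sobolev training for neural networks. *NeurIPS*.

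Graham, B., Niu, F. and Powell, J. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Hall, P. and Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. *Ann. Statist.* 35.

Hassibi, B., Sayed, A. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44.

Jain, P. et al. (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR* 18.

Kovachki, N. et al. (2023). Neural operator: learning maps between function spaces with applications to PDEs. *JMLR* 24.

Lanthaler, S. and Nelsen, N. (2023). Error bounds for learning with vector-valued random features. *NeurIPS*.

Li, Z. et al. (2022). Learning chaotic dynamics in dissipative systems. *NeurIPS*.

Liu, X., Mao, T. and Xu, J. (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

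Lu, Y., Blanchet, J. and Ying, L. (2022). Sobolev acceleration and statistical optimality for learning elliptic equations via gradient descent. *NeurIPS*.

Mücke, N., Neu, G. and Rosasco, L. (2019). Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*.

Natterer, F. (1984). Error bounds for Tikhonov regularization in Hilbert scales. *Appl. Anal.* 18.

Nguyen, M. and Mücke, N. (2024). Optimal convergence rates for neural operators. arXiv:2412.17518.

Nguyen, M. and Mücke, N. (2026). Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971.

O'Leary-Roseberry, T. et al. (2024). Derivative-informed neural operator. *J. Comput. Phys.* 496.

Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. *NeurIPS*.

Shi, L., Yang, J.-Q. and Zhou, D.-X. (2026). Resolution-independent analysis of encoder–decoder operator learning via limiting kernels. arXiv:2609.13798.

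Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Taylor, M. (2011). *Partial Differential Equations I, II*, 2nd ed. Springer.

Wang, C. (2026). On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90.

## Appendix A: Additional Material

### A.1 Examples of Input Laws

**Proof of Corollary 3.5.** Take the shift $y=(h,0,\dots,0)$. Let $\varrho_1,\dots,\varrho_D$ be the canonical correlations of $Z_u(0)$ and $Z_u(y)$. Mehler's formula gives
$$\int p_h^2\,d(\nu\otimes\nu)=\prod_{i=1}^D\frac1{1-\varrho_i^2}=\frac{(\det\operatorname{Cov}Z_u(0))^2}{\det\operatorname{Cov}(Z_u(0),Z_u(y))},$$
where the denominator involves the joint $2D\times2D$ covariance matrix. That denominator equals
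$$h^{2D}\det\operatorname{Cov}\big(Z_u(0),\,h^{-1}(Z_u(y)-Z_u(0))\big).$$
The last determinant has a positive limit as $h\to0$. Hence $\alpha=2D$.

By the chain rule we may take $\kappa(u)=C(1+\|Z_u\|_{C^t})^q$ for some $q$. Fernique's theorem then gives
$$\mathbb E[\kappa^2(1-\chi)]\le C\exp(-c\eta^{-1/q}).$$
For large $n$, Theorem 3.4 therefore applies with $\eta=n^{-b_t/(1+b_t)}$ if $t<D$, and with $\eta=(c/\log n)^q$ if $t>D$. ∎

**Convolutional features.** Let $u$ be a Matérn field with $C^t$ paths, and let $Z_u=(A(u),u)$. Suppose the components of $A$ are convolutions with even integrable kernels, and let $\mathsf m(\xi)\in\mathbb R^D$ be the vector of Fourier multipliers. A linear relation between $Z_u(0)$ and $\partial_1Z_u(0)$ reads
$$\langle y,\mathsf m(\xi)\rangle+2\pi\mathrm i\,\xi_1\langle y',\mathsf m(\xi)\rangle=0\quad\text{for all }\xi.$$
If the multipliers are linearly independent on $\{\xi_1\ne0\}$, real and imaginary parts give $y=y'=0$, and Corollary 3.5 applies. For $A=(1-\Delta)^{-1}$ we obtain $b_1=b/(2-b)$ and $b_3=0$.

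**Rotation-invariant laws.** Suppose the law of $Z_u$ is invariant under $O(D+1)$ and satisfies condition 1 of Assumption 3.7. Then $\nu$ is uniform. The conditional moments are equivariant tensor fields on a homogeneous space, so they have smooth versions. The matrix in condition 3 commutes with the stabilizer of $z$. It is therefore a multiple of the tangent projection, and its trace is at least $dc_0^2$. Conditions 1–3 persist when $Z_u$ is composed with a diffeomorphism of the sphere.

### A.2 Learning with Neural Operators

**Proposition A.1.** *Let $\|Z_u\|_{C^t}$ be bounded, let $\pi$ have bounded support, and let $\sigma^{(t+1)}$ be locally Lipschitz. Assume $\chi\equiv1$ and $\mathbb E\|v\|_t^2\le C$. If $M\ge C\delta^{-4}n(1+\eta n)^4$, then with probability at least $1-\delta$,*
$$\|G_{\bar\theta}(u)-\bar F_M(u)\|_t^2\le1/n\quad\text{for almost every }u.$$

*Proof.* Let $\mathsf J_u(\Theta)$ be the derivative of $\theta\mapsto G_\theta(u)\in\mathcal V_t$ at $\theta_0+\Theta$. Call $\Theta$ admissible if it moves every neuron by at most one. On this convex set, the block of $\mathsf J_u$ belonging to one neuron has norm and Lipschitz constant at most $C/\sqrt M$. Since $G_{\theta_0}=0$,
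$$\|\mathsf J_u(\Theta)-\mathsf J_u(0)\|\le\frac{C|\Theta|}{\sqrt M},\qquad\|G_{\theta_0+\Theta}(u)-\mathsf J_u(0)\Theta\|_t\le\frac{C|\Theta|^2}{\sqrt M}.\tag{A.1}$$

Let $\Theta_j,\mathsf r_j$ be the displacements and residuals of SGD for the network. Let $\Theta'_j,\mathsf r'_j$ be those for its linearization. The linearization has kernel $K_M$, so it produces the iterates (2.4). Put
$$B^2=1+\eta\sum_j(1+\|v_j\|_t^2).$$
Lemma B.6 gives $|\Theta'_j|\le B$ and $\eta\sum_j\|\mathsf r'_j\|_t^2\le4B^2$. Hence $\eta\sum_j\|\mathsf r'_j\|_t\le2B^2$.

Assume $M\ge C'B^8$ with $C'$ large. We show by induction that $\Theta_j$ is admissible and that $\mathsf d_j=\Theta_j-\Theta'_j$ satisfies $|\mathsf d_j|\le CB^4/\sqrt M\le1$.

Suppose this holds before step $j$. Then $|\Theta_i|\le2B$ for $i<j$, and (A.1) gives $\|\mathsf r_i\|_t\le\|\mathsf r'_i\|_t+C$ for $i\le j$. Thus $\eta\sum_{i\le j}\|\mathsf r_i\|_t\le CB^2$. Each neuron has therefore moved by at most $CB^2/\sqrt M\le1$. With $\mathsf J=\mathsf J_{u_i}(0)$,
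$$\mathsf d_i=(I-\eta\mathsf J^*\mathsf J)\mathsf d_{i-1}-\eta\mathsf J^*\big(G_{\theta_{i-1}}(u_i)-\mathsf J\Theta_{i-1}\big)+\eta\big(\mathsf J_{u_i}(\Theta_{i-1})-\mathsf J\big)^*\mathsf r_i.$$
The first operator is a contraction. Summing over $i\le j$ and using (A.1) gives
$$|\mathsf d_j|\le C(\eta nB^2+B^3)/\sqrt M\le CB^4/\sqrt M.$$
This closes the induction.

By convexity and (A.1), $\|G_{\bar\theta}(u)-\bar F_M(u)\|_t\le CB^4/\sqrt M$. Markov's inequality gives $B^2\le C(1+\eta n)/\delta$ with probability $1-\delta$, and the claim follows. ∎

Corollary 3.10 follows from Proposition A.1, Theorem 3.8(b) and Markov's inequality, each used at level $\delta/2$. In the same way, Theorem 3.4 transfers to networks that satisfy the hypotheses of Proposition A.1.

## Appendix B: Proofs

**Notation.** Norms of functions without a subscript are taken in $\mathcal H_M$. We put $\Sigma=\mathbb E_u[\chi(u)S_u^*S_u]$, so that $0\preceq\eta\Sigma\preceq I$. Under Assumption 3.7, $\kappa(u)$ is bounded and we take $\eta_0$ so small that $\chi\equiv1$. We then write $m'=m-t$.

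### B.1 Proof Organization and Error Decomposition

Condition on the random features. Let $\mathsf r_j=v_j-S_{u_j}f_{j-1}$. Let $\xi_j$ be $\chi(u_j)S_{u_j}^*\mathsf r_j$ minus its conditional mean given the earlier examples. Then
$$f_j=(I-\eta\Sigma)f_{j-1}+\eta\,\mathbb E[\chi S_u^*v]+\eta\xi_j.$$
Consequently,
$$f_j-\mathbb Ef_j=\eta\sum_{i\le j}(I-\eta\Sigma)^{j-i}\xi_i,\qquad\bar f-\mathbb E\bar f=\sum_{i<n}q_i(\Sigma)\xi_i,\tag{B.1}$$
where $q_i(\mu)=\frac{2\eta}n\sum_{j=\max(i,n/2)}^{n-1}(1-\eta\mu)^{j-i}$. Since $0\le q_i(\mu)\le\min\{\eta,2/(n\mu)\}$,
$$0\le(\mu+\lambda)\,q_i(\mu)\le3/n.\tag{B.2}$$
The $\xi_i$ are martingale differences. In any Hilbert seminorm, the second moments of the terms in (B.1) therefore add. Replacing $\xi_i$ by $\chi(u_i)S_{u_i}^*\mathsf r_i$ can only increase each of these second moments.

For Theorem 3.8 we bound the mean and the variance of $\bar f$. For Theorem 3.4 we use linearity to write $f_j=f'_j+f''_j$. Here $f'_j$ is computed from the labels $S_{u_j}g$, and $f''_j$ from the labels $\varepsilon_j$. The hypothesis on $\lambda$ in that theorem gives
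$$\|f\|_\nu^2\le\mathcal E_t(f)\le\langle f,(\Sigma+\lambda)f\rangle\qquad(f\in\mathcal H_M).\tag{B.3}$$

Sections B.2–B.4 prove the upper bounds and Section B.5 the lower bounds. The lemmas in Section B.6 do not depend on those sections.

### B.2 Bounding the Approximation Error

**Proposition B.1.** *Under the assumptions of Theorem 3.4, $\mathbb E\|\bar f'-g\|_\nu^2\le C(\lambda+1/M)$.*

*Proof.* Let $g_M\in\mathcal H_M$ be the approximation of $g$ from Lemma B.7, and put
$$\mathcal A=\lambda\|g_M\|^2+\mathcal E_t(g-g_M).$$
Then $\mathbb E\mathcal A\le C(\lambda+1/M)$. The differences $\mathsf d_j=f'_j-g_M$ follow (2.4), with starting point $-g_M$ and labels $S_{u_j}(g-g_M)$. Sum the inequality of Lemma B.6 and take expectations over the data. For $j\le n$ this gives
$$\mathbb E\|\mathsf d_j\|^2+\eta\sum_{i<j}\mathbb E\langle\mathsf d_i,\Sigma\mathsf d_i\rangle\le\mathcal A/\lambda.$$
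By convexity and (B.3), $\mathbb E\|\bar f'-g_M\|_\nu^2\le3\mathcal A$. Finally, $\|g_M-g\|_\nu^2\le\mathcal A$. ∎

**Proposition B.2.** *Under Assumption 3.7, for $M=\infty$ and $\rho\in\mathcal P(s,t)$ with $s\ge t$,*
$$\|\mathbb E\bar f-g\|_\nu^2\le C\lambda^{s/m'}.$$

*Proof.* We use $L,\mu_l,\tau_l$ from Lemma B.9. Since $\mathbb E[S_u^*v]=Lg$, we have $g-\mathbb Ef_j=(I-\eta L)^jg$. For $j\ge n/2$, apply (B.7) at the orders $0$ and $s$:
$$\|(I-\eta L)^jg\|_\nu^2\le C\sup_l\big(\tau_l^{-2s}e^{-\mu_l/\lambda}\big)\|g\|_{H^s}^2\le C\lambda^{s/m'}.$$
Averaging over $j$ proves the claim. ∎

**Proposition B.3.** *Assume $\chi\equiv1$ and $\mathbb E\|v\|_t^2\le C$. Let $f_j^M$ and $f_j^\infty$ be the iterates at widths $M$ and $\infty$ on the same data. Then*
$$\mathbb E\|\bar f^M-\bar f^\infty\|_\nu^2\le C\eta n/M.$$

*Proof.* By (2.3), the minimal coefficient of $f_j^\infty$ is
$$\mathsf a_j(\omega)=\eta\sum_{i\le j}\langle\mathsf r_i^\infty,\varphi(Z_{u_i},\omega)\rangle_t,$$
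with the inner product taken componentwise. It does not depend on the sampled features. Lemma B.6 gives $\mathbb E\|\mathsf a_j\|_{L^2(\pi)}^2\le C\eta n$.

Put $\tilde f_j=\int\langle\mathsf a_j,\varphi\rangle\,d\pi_M$. By Lemma B.7, $\mathbb E\,\mathcal E_t(\tilde f_j-f_j^\infty)\le C\eta n/M$. By (2.3), the difference $f_j^M-\tilde f_j$ follows (2.4) with labels $S_{u_j}(f_{j-1}^\infty-\tilde f_{j-1})$. Summing Lemma B.6 gives
$$\frac1n\sum_{j<n}\mathbb E\,\mathcal E_t(f_j^M-\tilde f_j)\le C\eta n/M.$$
Convexity completes the proof. ∎

### B.3 Bounding the Estimation Error

**Proposition B.4.** *Under the assumptions of Theorem 3.4, $\mathbb E\|\bar f''\|_\nu^2\le C\lambda^{-b_t}/n$.*

*Proof.* **Step 1: Covariance of the iterates.** Condition on the features. We claim that $\mathbb E[f''_j\otimes f''_j]\preceq\eta Q^2I$. Write $T_u=\chi S_u^*S_u$. Since $\mathbb E[\varepsilon\mid u]=0$, the cross terms vanish, and induction gives
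$$\mathbb E[f''_j\otimes f''_j]\preceq\eta Q^2\,\mathbb E(I-\eta T_u)^2+\eta^2Q^2\Sigma\preceq\eta Q^2(I-\eta\Sigma)+\eta^2Q^2\Sigma=\eta Q^2I.$$
On $\{\chi(u_j)=1\}$, the residuals of this run therefore satisfy
$$\mathbb E[\|\mathsf r_j\|_t^2\mid u_j]\le Q^2+\eta Q^2\kappa(u_j)^2\le2Q^2.$$
By Cauchy–Schwarz, $\mathbb E[\xi_j\otimes\xi_j]\preceq2Q^2\Sigma$. Also $\mathbb E\bar f''=0$. Let $\Sigma_0$ represent the form $\|f\|_\nu^2$ on $\mathcal H_M$. Then (B.1) and (B.2) give
$$\mathbb E\|\bar f''\|_\nu^2\le\frac{18Q^2}n\operatorname{tr}\big(\Sigma_0(\Sigma+\lambda)^{-1}\big).$$

**Step 2: The trace.** By the max–min principle, the trace equals $\sum_N\beta_N$, where
$$\beta_N=\max_{\dim F=N}\ \min_{0\ne f\in F}\frac{\|f\|_\nu^2}{\langle f,(\Sigma+\lambda)f\rangle}.$$
Let $\mathcal L_M$ be the integral operator of $K_M$ on $L^2(\nu)$. It has the same nonzero eigenvalues as $\Sigma_0$. By (B.3) and Lemma B.8,
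$$\beta_N\le\min\{CN^{-2t/\alpha},\ \mu_N(\mathcal L_M)/\lambda\}.\tag{B.4}$$
If $2t>\alpha$, the first bound is summable and the proof is complete.

Let $2t<\alpha$, and let $\Pi$ project onto the first $N_0$ eigenfunctions of $\mathcal L$. Ky Fan's principle and $\mathbb E\mathcal L_M=\mathcal L$ give
$$\mathbb E\sum_{N>N_0}\mu_N(\mathcal L_M)\le\operatorname{tr}((I-\Pi)\mathcal L)\le CN_0^{1-1/b}.\tag{B.5}$$
For $b<1$, the last step uses $\mu_N(\mathcal L)\le(2c_b/N)^{1/b}$, which follows from Assumption 3.2. For $b=1$ it uses $\operatorname{tr}\mathcal L<\infty$. Hence
$$\mathbb E\sum_N\beta_N\le C\big(N_0^{1-2t/\alpha}+\lambda^{-1}N_0^{1-1/b}\big).$$
For $N_0=\lceil\lambda^{-b\alpha/(\alpha-2tb)}\rceil$, both terms are $O(\lambda^{-b_t})$. ∎

**Proposition B.5.** *In the setting of Proposition B.2, for $\eta\le\eta_0$,*
$$\mathbb E\|\bar f-\mathbb E\bar f\|_\nu^2\le C\lambda^{-\gamma_t/(2m')}/n.$$

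*Proof.* **Step 1: The residuals stay bounded.** Put $\beta=\gamma/(2m')$. Since $2m'\ge D+1$, we have $0<\beta<1$. For $0<\eta\mu\le1$,
$$(\eta\mu)^2(1-\eta\mu)^{2j}\mu^{-\beta}\le C\eta^\beta(j+1)^{\beta-2},$$
and the right side is summable in $j$. Let $A_j=\mathbb E\,\mathcal E_t(f_j-g)$, so that $\mathbb E\|\mathsf r_j\|_t^2\le Q^2+A_{j-1}$. By (B.1) and (B.9) with $\varsigma=t$,
$$A_j\le\mathcal E_t(g)+C\eta^\beta\Big(Q^2+\max_{i<j}A_i\Big).$$
Choose $\eta_0$ with $C\eta_0^\beta\le1/2$. Induction gives $A_j\le2\mathcal E_t(g)+Q^2\le C$.

**Step 2: The variance in $L^2$.** By (B.1), (B.2) and (B.9) with $\varsigma=0$,
$$\mathbb E\|\bar f-\mathbb E\bar f\|_\nu^2\le\frac Cn\sup_l\Big(\frac{\mu_l}{\mu_l+\lambda}\Big)^2\mu_l^{-(\gamma-2t)/(2m')}.$$
If $\gamma\le2t$, the supremum is bounded. Otherwise it is at most $\lambda^{-\gamma_t/(2m')}$. ∎

### B.4 Combining the Error Bounds

**Proof of Theorem 3.4.** We have $\mathcal R(\bar F_M)=\|\bar f'+\bar f''-g\|_\nu^2$. Apply Propositions B.1 and B.4. ∎

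**Proof of Corollary 3.6.** By stationarity, the expected grid average of $|S_uf|^2$ is still $\|f\|_\nu^2$. The preceding proof therefore changes only through Lemma B.8.

Let $h_{\mathcal X}=n_{\mathcal X}^{-1/d}$. In the proof of that lemma, round $h$ up to a multiple of $h_{\mathcal X}$. The shift inequality then follows by telescoping, and Jensen's inequality applies in the discrete Fourier basis. In (B.4), the term $N^{-2t/\alpha}$ becomes $N^{-2t/\alpha}+h_{\mathcal X}^{2t}$.

By (B.5), the expected trace gains at most $C(h_{\mathcal X}^{2t}N_1+\lambda^{-1}N_1^{1-1/b})$, for any $N_1\ge1$. The choice $N_1=\lceil(\lambda h_{\mathcal X}^{2t})^{-b}\rceil$ gives $Ch_{\mathcal X}^{2t(1-b)}\lambda^{-b}$. ∎

**Proof of the upper bounds in Theorem 3.8.** Let $h=n^{-1/(2s+\gamma_t)}$. In part (b), $\eta\le\eta_0$ and $\lambda=h^{2m'}/\eta_0$. Propositions B.2, B.3 and B.5 give
$$\mathbb E\,\mathcal R(\bar F_M)\le C\big(h^{2s}+n^{-1}+n^{-1}h^{-\gamma_t}\big)\le Ch^{2s}.$$

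For part (a), let $s\ge t$ be arbitrary and put
$$\hat f=\frac1n\sum_jq(\Sigma)S_{u_j}^*v_j,\qquad q(\mu)=\mu^{-1}\mathbf 1\{\mu\ge h^{2m'}\},$$
with $M=\infty$. Its mean is the part of $g$ with $\tau_l\le1/h$. By (B.7) the squared bias is at most $Ch^{2s}$. By (B.9) the variance is at most $Cn^{-1}h^{-\gamma_t}\mathbb E\|v\|_t^2\le Ch^{2s}$. ∎

### B.5 Lower Bounds

**Proof of the lower bound in Theorem 3.8(a).** We use Assouad's method. First suppose $\gamma>2t$, and let $h=cn^{-1/(2s+\gamma_t)}$.

In one chart of the sphere, take $N\asymp h^{-D}$ disjointly supported translates $\psi_l$ of a smooth bump of width $h$ and height one. Then $\|\psi_l\|_\nu^2\ge ch^D$. Every combination with coefficients in $[-2,2]$ has $C^j$ norm $O(h^{-j})$, and hence $H^s$ norm $O(h^{-s})$ by interpolation. Since $Z_u$ is uniformly Lipschitz, its range meets at most $Ch^{-d}$ of the supports.

Put $\vartheta=c_2h^{s-t}\le1/2$. For $\iota\in\{\pm1\}^N$, let
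$$v=c_1h^t\sum_l\zeta_l\,\psi_l\circ Z_u,$$
where the $\zeta_l$ are independent signs with means $\vartheta\iota_l$, independent of $u$. Then $g=c_1c_2h^s\sum_l\iota_l\psi_l$. For small $c_1$ we have $\|g\|_{H^s}\le R$ and, by the chain rule, $\|\varepsilon\|_t\le Q$. These laws thus belong to $\mathcal P(s,t)$.

Given an estimator, let $\hat\iota_l$ be the sign of $\mathbb E_u\langle\hat G(u),S_u\psi_l\rangle_0$. The operators $u\mapsto S_u\psi_l$ are orthogonal, so Bessel's inequality gives
$$\mathcal R(\hat G)\ge c\,h^{2s+D}\,\#\{l:\hat\iota_l\ne\iota_l\}.\tag{B.6}$$

Draw $\iota$ uniformly. Let $n_l$ be the number of training inputs whose range meets the support of $\psi_l$. Given the inputs, the data depend on $\iota_l$ only through $n_l$ independent signs. Each contributes Kullback–Leibler divergence at most $4\vartheta^2$. By Pinsker's inequality, $\hat\iota_l\ne\iota_l$ has conditional probability at least $\frac12(1-\vartheta\sqrt{2n_l})$.

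The average of $n_l$ over $l$ is at most $Cnh^\gamma$. By Jensen's inequality, the average of $\vartheta\sqrt{2n_l}$ is at most $Cc_2(nh^{2s+\gamma_t})^{1/2}$, which is at most $1/2$ for small $c_2$. So at least $N/4$ signs are wrong in expectation, and (B.6) gives $\mathbb E\mathcal R(\hat G)\ge ch^{2s}$.

If $\gamma\le2t$, use the same argument with the single function $\psi=1$, the output $v=c_1\zeta$ and $\vartheta=c_2n^{-1/2}$. This gives the lower bound $c/n$. ∎

**Proof of Theorem 3.9.** We use Lemma B.9 at loss order zero. The $e_l$ are then orthonormal in $L^2(\nu)$, and $\tau_l=\mu_l^{-1/(2m)}$. Put $\mathsf c_l(u)=\int_{\mathcal X}e_l(Z_u(x))\,dx$, so that $S_u^*1=\sum_l\mu_l\mathsf c_l(u)e_l$.

**Part (a).** The derivation of (B.1) also applies to varying step sizes and arbitrary averaging weights. It gives deterministic polynomials $q_i$ with
$$\hat f=\Phi(L)g+\sum_{i=1}^nq_i(\Sigma)\xi_i,\qquad\Phi(\mu)=\mu\sum_{i=1}^nq_i(\mu).$$
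Each $\xi_i$ is the sum of $S_{u_i}^*\varepsilon_i$ and a term that depends only on $u_i$ and the earlier examples. These two terms are uncorrelated. The variance of $\hat f$ in $L^2(\nu)$ is therefore at least
$$Q^2\sum_l\sum_i\mu_l^2q_i(\mu_l)^2\,\mathbb E\mathsf c_l^2\ \ge\ \frac{Q^2}n\sum_l\Phi(\mu_l)^2\,\mathbb E\mathsf c_l^2.$$

Let $h=cn^{-1/(2s+\gamma)}$. If $\Phi(\mu_l)\ge1/2$ whenever $\tau_l\le1/h$, then Lemma B.11 bounds the variance below by $ch^{-\gamma}/n$. Otherwise, pick $l$ with $\tau_l\le1/h$ and $\Phi(\mu_l)<1/2$. The target $g=c\tau_l^{-s}e_l$ is admissible by (B.7), and its squared bias is at least $ch^{2s}$. Both cases give the claim.

**Part (b).** Put $h=\lambda^{1/(2m)}$. We show that the worst-case error is at least $ch^{2s}$, and that for small $h$ it is also at least $ch^{-\gamma}/n$. Together these bounds imply the claim. Below, $\epsilon$ is a small constant.

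*Bias.* Since $\mu_l\asymp l^{-2m/D}$, there is $l$ with $c\epsilon\lambda\le\mu_l\le\epsilon\lambda$. Take $g=c\tau_l^{-s}e_l$, and let $f$ be the conditional mean of $\hat f$ given the inputs. Since $\lambda\mu\phi_\lambda(\mu)^2\le C$, we have $\lambda\,\mathbb E\|f\|^2\le C\|g\|_\nu^2$. Hence
$$\mathbb E\langle f,e_l\rangle_\nu^2\le\mu_l\,\mathbb E\|f\|^2\le C\epsilon\|g\|_\nu^2\le\|g\|_\nu^2/4.$$
The error is therefore at least $\|g\|_\nu^2/4\ge ch^{2s}$.

*Variance.* Take $g=0$. Put $\zeta=\frac1n\sum_jS_{u_j}^*\varepsilon_j$ and $V=\mathbb E\langle\zeta,\hat f\rangle$. The conditions on the filter give
$$\mathbb E\langle\zeta,(\hat\Sigma+\lambda)^{-1}\zeta\rangle\le CV,\qquad\lambda\,\mathbb E\|\hat f\|^2\le CV.$$
Define
$$\psi_j=\sum_{\tau_l\le1/h}\mathsf c_l(u_j)e_l,\qquad\psi=\frac1n\sum_j\varepsilon_j\psi_j.$$
By Lemma B.11,
$$W:=\mathbb E\langle\zeta,\psi\rangle=\mathbb E\|\psi\|_\nu^2\asymp h^{-\gamma}/n.$$
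We have $\lambda\|\psi\|^2\le\|\psi\|_\nu^2$. By independence of the inputs and (B.10),
$$\mathbb E\langle\psi_j,\hat\Sigma\psi_j\rangle\le(1+Ch^{-\gamma}/n)\,\mathbb E\|\psi_j\|_\nu^2.$$
Moreover $h^{-\gamma}\le1/\lambda\le n$. Averaging over the signs gives $\mathbb E\langle\psi,(\hat\Sigma+\lambda)\psi\rangle\le CW$. Cauchy–Schwarz now yields $W^2\le CVW$, that is, $V\ge cW$.

Expand $\langle\zeta,\hat f\rangle=\sum_l\langle\zeta,e_l\rangle\langle\hat f,e_l\rangle_\nu$ and split the sum at $\tau_l=1/(\epsilon h)$. Note that $\mathbb E\langle\zeta,e_l\rangle^2=Q^2\,\mathbb E\mathsf c_l^2/n$. Cauchy–Schwarz and the two upper bounds of Lemma B.11 give
$$V\le C\epsilon^{-\gamma/2}\big(W\,\mathbb E\|\hat f\|_\nu^2\big)^{1/2}+C\epsilon^{m-\gamma/2}(WV)^{1/2}.$$
For small $\epsilon$ the last term is at most $V/2$. Thus $\mathbb E\|\hat f\|_\nu^2\ge cV^2/W\ge ch^{-\gamma}/n$. ∎

### B.6 Technical Inequalities

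**Lemma B.6 (Hassibi et al., 1996).** *Let $S$ be an operator between Hilbert spaces with $\eta\|S\|^2\le1$, and let $f^+=f+\eta S^*(y-Sf)$. Then*
$$\|f^+\|^2+\eta\|Sf\|^2\le\|f\|^2+\eta\|y\|^2.$$

*Proof.* We have $\|f^+\|^2-\|f\|^2\le2\eta\langle Sf,y-Sf\rangle+\eta\|y-Sf\|^2=\eta\|y\|^2-\eta\|Sf\|^2$. ∎

**Lemma B.7.** *Let $f=\int\langle\mathsf a,\varphi\rangle\,d\pi$ and $f_M=\int\langle\mathsf a,\varphi\rangle\,d\pi_M$ for a fixed $\mathsf a$. Then*
$$\mathbb E\|f_M\|^2\le\|\mathsf a\|_{L^2(\pi)}^2,\qquad\mathbb E\,\mathcal E_t(f-f_M)\le\frac{\mathbb E\kappa^2}M\|\mathsf a\|_{L^2(\pi)}^2.$$

*Proof.* The first bound follows from the definition of the norm. For the second, $S_uf_M$ is an average of $M$ independent elements of $\mathcal V_t$. Each has mean $S_uf$ and second moment at most $\kappa(u)^2\|\mathsf a\|_{L^2(\pi)}^2$. ∎

**Lemma B.8 (Large subspaces oscillate in space).** *Under Assumption 3.3, every $N$-dimensional subspace of $\mathcal H_M$ contains $f\ne0$ with*
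$$\|f\|_\nu^2\le CN^{-2t/\alpha}\mathcal E_t(f).$$

*Proof.* We may assume that $\|\cdot\|_\nu$ is a norm on the subspace. Put $h=(4C_\alpha/N)^{1/\alpha}$. If $h>h_0$, the claim follows from $\|f\|_\nu^2\le\mathcal E_t(f)$.

Otherwise let $f_1,\dots,f_N$ be a basis that is orthonormal in $L^2(\nu)$. The functions $f_i(z)f_i(z')$ are orthonormal in $L^2(\nu\otimes\nu)$. Bessel's inequality for $p_h$ gives
$$\sum_{i=1}^N\big(\mathbb E[f_i(Z_u(X))f_i(Z_u(X+Y))]\big)^2\le C_\alpha h^{-\alpha}=N/4.$$
So one of these correlations, say that of $f$, is at most $1/2$. Using $\|v(\cdot+y)-v\|_0\le|y|\,\|v\|_1$, we obtain
$$1\le\mathbb E|f(Z_u(X+Y))-f(Z_u(X))|^2\le h^2\mathcal E_1(f).$$
The numbers $\mathbb E|\widehat{S_uf}(\xi)|^2$ sum to one. By (2.1) and Jensen's inequality, $\mathcal E_t(f)\ge\mathcal E_1(f)^t\ge h^{-2t}$. ∎

The remaining lemmas use three known facts.

- **(F1)** Let $B\subset\mathbb R^{D+1}$ be a ball and $j\ge0$ an integer. The functions $z\mapsto\int_{\mathbb S^{D+1}}\langle\omega,\tilde z\rangle_+^j\,\mathsf a(\omega)\,d\omega$ with $\mathsf a\in L^2$ form the space $H^{j+1+D/2}(B)$. The minimal norm of $\mathsf a$ is an equivalent norm on it (Liu et al., 2025, Theorem 2.3).
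- **(F2)** For $\varsigma>0$, restriction to a closed submanifold or a linear subspace of codimension $\gamma$ maps $H^{\varsigma+\gamma/2}$ boundedly onto $H^\varsigma$.
- **(F3)** Let $P$ be a symmetric differential operator of order $2t$ on a closed manifold, with smooth coefficients and positive principal symbol. Then $\langle Pf,f\rangle_{L^2}\ge c\|f\|_{H^t}^2-C\|f\|_{L^2}^2$. If $P$ is injective on smooth functions, it is an isomorphism $H^{\varsigma+2t}\to H^\varsigma$ for all real $\varsigma$.

For (F2), (F3) and interpolation of Sobolev spaces, see Taylor (2011, Chapters 4, 5 and 7).

**Lemma B.9 (Sobolev scale).** *Suppose Assumption 3.7 holds and $M=\infty$. Then $\mathcal H=H^m(\mathbb S^D)$ with equivalent norms, and $\mathcal E_t(f)\asymp\|f\|_{H^t}^2$.*

*The operator $\Sigma$ extends to an operator $L$ on $H^t$. It has an $\mathcal E_t$-orthonormal basis of smooth eigenfunctions $e_l$ with eigenvalues $\mu_l>0$. With $\tau_l=\mu_l^{-1/(2m')}$, for every real $\varsigma$,*
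$$\|f\|_{H^\varsigma}^2\asymp\sum_l\tau_l^{2(\varsigma-t)}\mathcal E_t(f,e_l)^2.\tag{B.7}$$
*The same statements hold at loss order zero. In that case $L=\mathcal L$ and $\mu_l\asymp l^{-2m/D}$.*

*Proof.* **Step 1: The kernel.** By (F1), the space of $K$ on the ball of radius two is
$$H^{k+1+D/2}+\sum_i\tilde z_iH^{k+D/2}.$$
Multiplication by a coordinate is bounded, and the last coordinate of $\tilde z$ is one. So this space is $H^{k+D/2}$. Restricting to the sphere gives $\mathcal H=H^m$ by (F2).

Let $\mathsf T$ be the integral operator of $K$ for the uniform measure. Since $K$ is rotation invariant, $\mathsf T$ is diagonal in spherical harmonics. By the norm equivalence, its eigenvalue in degree $j$ is of order $(1+j)^{-2m}$. Hence $\mathsf T:H^\varsigma\to H^{\varsigma+2m}$ is an isomorphism for every $\varsigma$.

**Step 2: The loss.** Apply the chain rule in local coordinates and condition on $Z_u(X)$. By condition 2, $\mathcal E_t$ is a form with smooth coefficients in the derivatives of order at most $t$. Integration by parts gives $\mathcal E_t(f,\psi)=\int(Pf)\psi\,dz$ for a symmetric differential operator $P$ of order $2t$. Its principal symbol is
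$$\frac{d\nu}{dz}(z)\ \mathbb E\big[|\nabla Z_u(X)^\top\xi|^{2t}\ \big|\ Z_u(X)=z\big].$$
This is positive for $\xi\ne0$, by condition 3 and Jensen's inequality. Since $\mathcal E_t\ge\mathcal E_0$, the operator $P$ is injective. By (F3), $\mathcal E_t(f)\asymp\|f\|_{H^t}^2$ and $P:H^{\varsigma+2t}\to H^\varsigma$ is an isomorphism. By density, $S_uf\in\mathcal V_t$ almost surely for every $f\in H^t$, with the same norm equivalence. At order zero, $P$ is multiplication by $d\nu/dz$.

**Step 3: The scale.** Put $L=\mathsf TP$. For $\psi\in\mathcal H$ we have $\langle Lf,\psi\rangle_{\mathcal H}=\mathcal E_t(f,\psi)$, so $L$ extends $\Sigma$. On $(H^t,\mathcal E_t)$ it is compact, self-adjoint, positive and injective. It is an isomorphism $H^\varsigma\to H^{\varsigma+2m'}$ for every $\varsigma$, so its eigenfunctions are smooth. For every integer $j$,
$$\|f\|_{H^{t+2jm'}}^2\asymp\mathcal E_t(L^{-j}f)=\sum_l\mu_l^{-2j}\mathcal E_t(f,e_l)^2.$$
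This is (B.7) for $\varsigma=t+2jm'$. Interpolation gives all other $\varsigma$. At order zero, the min–max principle compares the eigenvalues of $L$ with those of $\mathsf T$, which gives $\mu_l\asymp l^{-2m/D}$. ∎

**Lemma B.10 (One example).** *Suppose Assumption 3.7 holds and $t\ge1$. Almost surely,*
$$\|S_uf\|_t\le C\|f\|_{H^{t+\gamma/2}}.\tag{B.8}$$
*For every bounded function $q$, every $y\in\mathcal V_t$ and $\varsigma\in\{0,t\}$,*
$$\mathcal E_\varsigma\big(q(\Sigma)S_u^*y\big)\le C\|y\|_t^2\,\sup_l\mu_l^2q(\mu_l)^2\tau_l^{\gamma+2\varsigma-2t}.\tag{B.9}$$
*For every $h\le1$,*
$$\|S_uf\|_0^2\le Ch^{-\gamma}\big(\|f\|_\nu^2+h^{2m}\|f\|_{\mathcal H}^2\big).\tag{B.10}$$

*Proof.* By condition 1 and the inverse function theorem, $\mathcal X$ is covered by a bounded number of balls with the following property. On each ball, $Z_u$ is the inclusion $x\mapsto(x,0)\in\mathbb R^d\times\mathbb R^\gamma$ in a chart whose size and derivative bounds do not depend on $u$. Applying (F2) in these charts proves (B.8). For (B.10), apply the Sobolev embedding at scale $h$ in the $\gamma$ normal variables and integrate in $x$. This is valid since $2m>\gamma$.

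By (B.7) and (B.8),
$$|\langle y,S_uf\rangle_t|^2\le C\|y\|_t^2\sum_l\tau_l^\gamma\mathcal E_t(f,e_l)^2.$$
By duality, $\sum_l\tau_l^{-\gamma}\langle y,S_ue_l\rangle_t^2\le C\|y\|_t^2$. Moreover,
$$\mathcal E_t(q(\Sigma)S_u^*y,e_l)=\mu_lq(\mu_l)\langle y,S_ue_l\rangle_t.$$
Inserting this into (B.7) proves (B.9). ∎

**Lemma B.11 (Constant noise excites all frequencies).** *Suppose Assumption 3.7 holds. At loss order zero, let $\mathsf c_l(u)=\int_{\mathcal X}e_l(Z_u(x))\,dx$. Almost surely, for all $h$ below a constant,*
$$\Lambda(h):=\sum_{\tau_l\le1/h}\mathsf c_l(u)^2\asymp h^{-\gamma},\qquad\sum_{\tau_l>1/h}\mu_l\mathsf c_l(u)^2\le Ch^{2m-\gamma}.$$

*Proof.* Apply (B.10) to $f=\sum_{\tau_l\le1/h}\mathsf c_le_l$. This gives
$$\Lambda(h)=\int S_uf\le Ch^{-\gamma/2}\Lambda(h)^{1/2},$$
so $\Lambda(h)\le Ch^{-\gamma}$. The second sum is at most
$$\sum_{j\ge0}(2^{-j}h)^{2m}\Lambda(2^{-j-1}h)\le Ch^{2m-\gamma}.$$

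For the lower bound, note that the $\varrho$-neighborhood of the range of $Z_u$ has volume $O(\varrho^\gamma)$. Take a smooth cutoff $\psi$ supported there, equal to one on the range, with derivatives of order $j$ bounded by $O(\varrho^{-j})$. Then $\|\psi\|_\nu\le C\varrho^{\gamma/2}$ and, by interpolation, $\|\psi\|_{\mathcal H}\le C\varrho^{\gamma/2-m}$. Splitting at $\tau_l=1/h$,
$$1=\int S_u\psi=\sum_l\mathsf c_l\langle\psi,e_l\rangle_\nu\le C\Lambda(h)^{1/2}\varrho^{\gamma/2}+C(h/\varrho)^{m-\gamma/2}.$$
Choose $\varrho=C'h$ with $C'$ so large that the last term is at most $1/2$. Then $\Lambda(h)\ge ch^{-\gamma}$. ∎
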